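\documentclass[a4paper]{article}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\def\wh{\widehat}
\def\wt{\widetilde}
\DeclareMathOperator{\Hyp}{Hyp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{Minimax bounds for Kendall functional principal component analysis with incompletely observed curves}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
From complete curves, the Kendall's $\tau$ function can be estimated in $L^2$ at the root-$N$ rate with no distributional assumption. We determine how far this extends when only $m$ of $d$ grid points are recorded for each of $N$ subjects. The risk is the worst case over all distributions on the grid, and the statistician chooses both the estimator and the points to record. For all $N\ge2$ and $2\le m<d$ we find an explicit number $r$ that equals the minimax mean squared error up to a power of $\log(e/r)$. Consistency is possible if and only if $m/\sqrt d\to\infty$ and $m\log N/d\to\infty$. If $m/d\to p\in(0,1)$ and $d/\log N\to\infty$, the error is $N^{-\min\{1,\,p/(1-p)\}+o(1)}$, so the root-$N$ rate needs half of every curve. The same results hold for the leading eigenfunction under an eigengap condition. The lower bound allows adaptive sampling, and holds even if the Kendall's $\tau$ function is known to be proportional to the covariance. The upper bound uses a new estimator and records pairs of subjects at common random points.
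\end{abstract}

\section{Introduction}

Functional data are often recorded at only some of the intended time points. For covariance-based functional principal component analysis (FPCA) this is a mild obstacle. The covariance involves two time points at once, so it can be recovered by pooling subjects with few observations each \citep{yao}. Minimax rates for discretely observed curves are studied by \citet{bourarach} and \citet{yanyao}, among others. For sub-Gaussian vectors, losing a fixed proportion of the entries at random costs only a constant factor \citep{lounici}.

For skewed or heavy-tailed curves, \citet{zhongA} proposed Kendall FPCA. It replaces the covariance by the Kendall's $\tau$ function, a functional version of the matrix studied by \citet{hanliu}; see also \citet{wang}. For complete curves their argument gives the root-$N$ rate in $L^2$, uniformly over all distributions, and they name sparse and irregular data as the next step. \citet{zhongB} proposed a local linear estimator for such data, and stated a rate for a fixed smooth process when the number of observations per curve grows with $N$. We know of no lower bound for this problem.

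The difficulty is that the Kendall's $\tau$ function divides each difference of two curves by its norm, which depends on the whole curve. One unrecorded burst can change the norm by an arbitrary factor. Extreme values are also the reason for using the method, so we do not want to assume them away.

In this paper we find the distribution-free minimax risk, up to logarithmic factors, when $m$ of $d$ grid points are recorded per subject and the statistician may choose them. Three scales appear. The Kendall's $\tau$ function is asymptotically identified exactly when $m\gg\sqrt d$. Consistent estimation needs in addition $m\gg d/\log N$. When $d\gg\log N$, the threshold for the root-$N$ rate is $m\approx d/2$.

The closest earlier results concern the probability that a random \emph{binary} vector is zero. Its $m$-point marginals determine this probability up to an error $\exp\{-\Theta(m^2/d)\}$ \citep{linial,kahn,bogdanov}. If each bit is revealed independently with probability $p$, the problem is called lossy population recovery. For that problem \citet{polyanskiy} found the exponent $\min\{1,p/(1-p)\}$ for large $d$; see also \citet{de}. Our lower bound uses a smoothed version of the dual polynomial of \citet{bogdanov}. We also use the classical fact that Hahn polynomials diagonalize hypergeometric sampling, which \citet{williamson} applied to indistinguishability of binary vectors.

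We add two things to this work. The first is an exact identity (Lemma~\ref{lem:delete}) that reduces estimation of the matrix $xx^\top/\|x\|^2$, for an arbitrary real vector $x$, to a counting problem. It shows that bursts of many different magnitudes cost no more, up to logarithms, than bursts of a single magnitude. The second is a two-sided bound for every finite $(N,m,d)$, which covers the identification regime, the population recovery regime and the transition between them.

Section~\ref{sec:method} gives the model, the estimator and the theorems. Section~\ref{sec:example} describes the hard distributions and an example of non-identifiability. Section~\ref{sec:disc} discusses the scope of the results. Proofs are in the Appendix.

\section{Methodology}\label{sec:method}

\subsection{Kendall FPCA with incomplete curves}

Let $X=(X(t_1),\dots,X(t_d))^\top$ be the values of a random curve on a regular grid in an interval $\mathcal T$. Its law $P$ is an arbitrary distribution on $\mathbb R^d$. Any measurement error is regarded as part of $X$. Put
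\[
h(x)=\frac{xx^\top}{\|x\|^2},\qquad h(0)=0,\qquad K=K(P)=E\,h(X-\wt X),
\]
where $\wt X$ is an independent copy of $X$. With equal quadrature weights, the Kendall's $\tau$ function at $(t_a,t_b)$ is $(d/|\mathcal T|)K_{ab}$, and its discretized $L^2$ norm is the Frobenius norm $\|K\|_F$. Let $\lambda_1^\star\ge\lambda_2^\star\ge\cdots$ be the eigenvalues of $K$, with unit eigenvectors $\phi_1,\phi_2,\dots$. These are the discretized eigenfunctions. Since their signs are arbitrary, we use $\|u-v\|_\pm=\min\{\|u-v\|,\|u+v\|\}$.

Let $X_1,\dots,X_N$ be independent with law $P$. If they are fully observed, the $U$-statistic of \citet{zhongA} has $E\|\wh K-K\|_F^2\le2/N$ for every $P$, because $\|h\|_F\le1$. We suppose instead that the data are collected by a \emph{schedule}, which reads at most $m$ coordinates of each $X_i$. Each choice of a subject and a coordinate may depend on all earlier readings and on auxiliary randomness. Fixed designs and independent random designs are special cases.

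Throughout, $N\ge2$ and $2\le m<d$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. The rates are expressed through
\[
\rho_n(k)=\prod_{l=1}^k\frac{n-l}{n+l}\quad(0\le k\le n),\qquad
\sigma(k)=\frac{\rho_m(k)}{\rho_d(k)}\quad(0\le k\le m).
\]
Roughly, $\rho_n(k)$ behaves like $e^{-k^2/n}$. The sequence $\sigma$ decreases from $\sigma(0)=1$ to $\sigma(m)=0$.

\subsection{Estimation}

Given $x\in\mathbb R^d$, define a random sequence starting from $x^{(0)}=x$. To obtain $x^{(j+1)}$, choose a coordinate of $x^{(j)}$ with probability proportional to its square and set it to zero. The zero vector stays zero. Let
\[
H_j(x)=E\,h(x^{(j)}),
\]
so that $H_0=h$ and $\|H_j(x)\|_F\le1$. Write $x_S$ for $x$ with the coordinates outside $S$ set to zero. Write $\Hyp(j\mid n,w,n')$ for the probability of getting $j$ marked items in $n'$ draws without replacement from $n$ items of which $w$ are marked. Subsampling acts on the sequence $(H_j)$ through a kernel that does not depend on $x$.

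\begin{lemma}\label{lem:delete}
Let $S$ be a uniform random $m$-subset of $\{1,\dots,d\}$, and put $\pi_1=m/d$ and $\pi_2=m(m-1)/\{d(d-1)\}$. For all $x\in\mathbb R^d$, $j\ge0$ and $a\ne b$,
\begin{align*}
E\,H_j(x_S)_{ab}&=\pi_2\sum_{w=0}^{d-2}\Hyp(j\mid d-2,w,m-2)\,H_w(x)_{ab},\\
E\,H_j(x_S)_{aa}&=\pi_1\sum_{w=0}^{d-1}\Hyp(j\mid d-1,w,m-1)\,H_w(x)_{aa}.
\end{align*}
\end{lemma}

To isolate the term $w=0$ we use the Hahn polynomials with parameters $(\alpha,0)$,
\begin{equation}\label{eq:hahn}
Q_i(w;\alpha,n)=\sum_{l=0}^i\frac{(-i)_l\,(i+\alpha+1)_l}{(\alpha+1)_l\,l!}\,\frac{\binom wl}{\binom nl},\qquad 0\le i\le n,
\end{equation}
where $(\cdot)_l$ is the rising factorial. For $1\le i\le n-1$ put
\[
U_{n,i}(w)=Q_{i-1}(w;2,n-2),\qquad A_n(i)=\frac{(2i+1)\,i^2(i+1)^2}{2n(n-1)^2}\,\rho_n(i).
\]
Fix a truncation level $0\le k\le m-1$, let $g(j)=\sum_{i=1}^kA_d(i)U_{m,i}(j)$, and define a symmetric matrix $T(y)$ by
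\[
T(y)_{ab}=\frac1{\pi_2}\sum_{j=0}^{m-2}g(j)H_j(y)_{ab}\quad(a\ne b),\qquad
T(y)_{aa}=\frac1{\pi_1}\sum_{j=0}^{m-2}\frac{m-1-j}{m-1}\,g(j)H_j(y)_{aa}.
\]
The \emph{paired schedule} draws independent uniform $m$-subsets $S_1,S_2,\dots$ and records subjects $2i-1$ and $2i$ on $S_i$. Our estimator is
\begin{equation}\label{eq:est}
\wh K_k=\frac1{\lfloor N/2\rfloor}\sum_{i=1}^{\lfloor N/2\rfloor}T\big((X_{2i-1}-X_{2i})_{S_i}\big).
\end{equation}
Its unit eigenvectors, in decreasing order of eigenvalue, estimate the $\phi_j$. Let $k_N$ be the largest $k\in\{1,\dots,m-1\}$ with $N\sigma(k)\ge d/m$ and $N\rho_d(k)\ge1$, and let $k_N=0$ if there is none. This choice depends only on $(N,m,d)$.

\subsection{Theoretical results}

Define
\[
k_*=\min\{k:N\sigma(k)\le1\}\in\{1,\dots,m\},\qquad
r=\max\{N^{-1},\rho_d(k_*)\},\qquad \ell=\log(e/r).
\]
Let $\mathcal P_0$ be the class of atomless laws that have $\lambda_1^\star-\lambda_2^\star\ge1/12$ and a finite covariance matrix proportional to $K$. On this class, Kendall FPCA and ordinary FPCA have the same ordered eigenfunctions.

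\begin{theorem}\label{thm:lower}
For every schedule, every estimator $\wh K$ and every unit-vector estimator $\wh\phi_1$, both
\[
\sup_{P\in\mathcal P_0}E\|\wh K-K\|_F^2\qquad\text{and}\qquad
\sup_{P\in\mathcal P_0}E\|\wh\phi_1-\phi_1\|_\pm^2
\]
are at least $c\max\{N^{-1},\,r\ell^{-5}\}$.
\end{theorem}

The next theorem shows that this bound is attained up to a power of $\ell$.

\begin{theorem}\label{thm:upper}
Under the paired schedule, for every law $P$ on $\mathbb R^d$,
\[
E\|\wh K_{k_N}-K\|_F^2\le C\,r\ell^{5}.
\]
If $\lambda_j^\star$ is at distance at least $\gamma>0$ from the other $d-1$ eigenvalues, then the $j$-th eigenvector of $\wh K_{k_N}$ satisfies $E\|\wh\phi_j-\phi_j\|_\pm^2\le C\gamma^{-2}r\ell^5$.
\end{theorem}

Let $R$ denote either of two minimax mean squared errors, each minimized over schedules and estimators: that of $K$ over all laws, or that of $\phi_1$ over all laws with $\lambda_1^\star-\lambda_2^\star\ge1/12$. The two theorems give $cr\ell^{-5}\le R\le Cr\ell^5$.

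\begin{corollary}\label{cor}
Let $N\to\infty$, with $m$ and $d$ depending on $N$.
\begin{enumerate}
\item[(i)] $R\to0$ if and only if $m^2/d\to\infty$ and $m\log N/d\to\infty$.
\item[(ii)] If $m/d\to p\in(0,1)$ and $d/\log N\to\infty$, then $R=N^{-\min\{1,\,p/(1-p)\}+o(1)}$.
\item[(iii)] For each $\delta\in(0,1/2)$ there is $C_\delta$ such that $c/N\le R\le C_\delta/N$ whenever $m\ge(1/2+\delta)d$ and $d\ge C_\delta\log N$.
\end{enumerate}
\end{corollary}

\begin{remark}
On a fine grid, recording one third of each curve reduces the effective sample size in the worst case from $N$ to about $N^{1/2}$. Recording one tenth reduces it to about $N^{1/9}$. The lower bounds also apply to the supremum norm used by \citet{zhongA}, which dominates the $L^2$ norm up to a factor depending on $|\mathcal T|$.
\end{remark}

Our last theorem concerns identification. Let $\Delta(m,d)$ be the supremum of $\|K(P)-K(P')\|_F$ over pairs of laws on $\mathbb R^d$ whose $m$-point marginals all agree.

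\begin{theorem}\label{thm:ident}
With $L=1+m^2/d$,
\[
c\,L^{-5}\rho_d(m)\le\Delta(m,d)^2\le C\,L^{3}\rho_d(m).
\]
In particular, $\Delta(m,d)\to0$ if and only if $m^2/d\to\infty$.
\end{theorem}

\section{An example: curves with bursts}\label{sec:example}

All our lower bounds start from one model. Fix unit vectors $u_+,u_-\in\mathbb R^d$, laws $\nu_+,\nu_-$ on $\{0,\dots,d\}$ and an amplitude $M>0$. A subject has a type $Y\in\{+,-\}$, chosen by a fair coin, and a number of bursts $W\sim\nu_Y$. The bursts occur on a uniform random $W$-subset $D$ of the grid. The curve is
\begin{equation}\label{eq:burst}
X=\zeta_0\,u_Y+M\sum_{a\in D}\zeta_a e_a,
\end{equation}
where the $e_a$ are the coordinate vectors and $\zeta_0,\dots,\zeta_d$ are independent uniform variables on $[-1,1]$, independent of $(Y,D)$. Call this law $P_M(\nu_+,\nu_-)$.

For large $M$, pairs with a burst contribute nearly a multiple of the identity to $K$. The leading eigenfunction is then decided by which type is more often free of bursts. This is hard to learn from part of the grid, and for $m=o(\sqrt d)$ the failure is complete.

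\begin{proposition}\label{prop}
Let $\beta=\Pr(|Z|>m)$, where $Z$ is a sum of $d$ independent fair signs. For any unit vectors $u_+,u_-$ and any $\eta>0$, there are atomless laws $P_+,P_-$ with bounded support and identical $m$-point marginals such that
\[
\Big\|K(P_\pm)-\frac{\beta^2}4u_\pm u_\pm^\top-\Big(1-\frac{\beta^2}4\Big)\frac{I_d}d\Big\|_F\le\eta .
\]
\end{proposition}

If $m=o(\sqrt d)$, then $\beta\to1$. The two laws then have eigengaps close to $1/4$, and their leading eigenfunctions are as close as we like to any two prescribed shapes.

\begin{remark}
In continuous time, bounds on derivatives do not remove this example. Let $f_1,\dots,f_d$ be orthonormal $C^\infty$ functions on $\mathcal T$ with disjoint supports, and map $x$ to $\varepsilon\sum_ax_af_a$. The value at one time depends on at most one coordinate of $x$. The Kendall's $\tau$ function is $\sum_{a,b}K_{ab}f_a(s)f_b(t)$ for every $\varepsilon>0$. Given $m$ and $q$, take $d$ large and then $\varepsilon$ small. This yields two processes with the same $m$-dimensional distributions and with all derivatives up to order $q$ bounded by one. Their eigengaps exceed $1/5$ and their leading Kendall eigenfunctions are nearly orthogonal.
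\end{remark}

\section{Discussion}\label{sec:disc}

We have determined, up to logarithmic factors, how much of each curve Kendall FPCA needs if its guarantee is to remain free of distributional assumptions.

The results have three limitations. First, they are worst-case statements, and the hard laws depend on $(N,m,d)$. They do not exclude consistency for a fixed smooth process. Nor do they exclude faster rates in narrower models, such as elliptical laws, independent scores or uniformly bounded kurtosis. In particular, the class $\mathcal P_0$ has no uniform moment bound, and our proof places the hard laws in it by adding a rare component of large variance. Second, Theorem~\ref{thm:upper} uses paired subjects. If every subject has an independent random subset, Theorem~\ref{thm:lower} still applies, but two subjects share only about $m^2/d$ points. We have not determined the minimax rate for that particular schedule. Third, we have not optimized the powers of $\ell$.

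\appendix
\section{Proofs}

We write $\rho=\rho_d$, $\kappa=d/m>1$ and $L_k=1+k^2/d$. We also put
\[
\Phi(x)=\int_0^x\artanh(y)\,dy=\tfrac{1+x}2\log(1+x)+\tfrac{1-x}2\log(1-x),\qquad0\le x\le1.
\]
The power series of $\Phi$ shows that $\Phi(x)\le x^2$.

\subsection{Preliminaries}

\begin{lemma}\label{lem:rho}
\begin{enumerate}
\item[(a)] For $0\le j\le k\le d$, $\rho(k)\le\rho(j)e^{-(k^2-j^2)/d}$. For $1\le k\le d-1$, $\rho(k-1)\le8L_k\rho(k)$.
\item[(b)] For $0\le j\le k\le m-1$, $\sigma(k)/\sigma(j)\le\{\rho(k)/\rho(j)\}^{\kappa-1}$.
\item[(c)] For $0\le i\le k\le m-1$, $\rho(i)/\sigma(i)\le\max\{1,\rho(k)/\sigma(k)\}$. If $\kappa\ge2$, then $\rho(i)/\sigma(i)\le\rho(k)/\sigma(k)$.
\item[(d)] For $0\le k\le d-1$, $e^{-d\Phi((k+1)/d)}\le\rho(k)^{1/2}\le e^{-d\Phi(k/d)}$.
\item[(e)] $\rho(k_*-1)\le8\ell r$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $-\log\rho_n(k)=2\sum_{l\le k}\artanh(l/n)$. The first claim of (a) follows from $\artanh x\ge x$. For the second, the ratio $(d+k)/(d-k)$ is at most $3$ if $k\le d/2$, and at most $2d\le8k^2/d$ otherwise. Convexity gives $\artanh(l/m)\ge\kappa\artanh(l/d)$, and hence (b).

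The ratio of the values of $\rho/\sigma$ at $l$ and $l-1$ is $\big(\frac{d-l}{d+l}\big)^2\frac{m+l}{m-l}$. It is at least one exactly when $d^2+l^2\ge2md$. So the sequence starts at $1$ and, once it stops decreasing, never decreases again. If $\kappa\ge2$ it never decreases. This proves (c). Part (d) compares a monotone sum with an integral.

Finally, (a) gives $L_{k_*}\le\log\{e/\rho(k_*)\}$, so $\rho(k_*-1)\le8\rho(k_*)\log\{e/\rho(k_*)\}$. Since $x\log(e/x)$ increases on $(0,1]$, (e) follows.
\end{proof}

Put $V_{n,i}(w)=Q_i(w;0,n-1)$ and $B_n(i)=(2i+1)\rho_n(i)/n$ for $0\le i\le n-1$. The orthogonality relation for Hahn polynomials \citep[Section 9.5]{koekoek}, with parameters $(2,0)$ and $(0,0)$, reads
\begin{equation}\label{eq:orth}
\sum_{w=0}^{n-2}\binom{w+2}2U_{n,i}(w)U_{n,j}(w)=\frac{1\{i=j\}}{A_n(i)},\qquad
\sum_{w=0}^{n-1}V_{n,i}(w)V_{n,j}(w)=\frac{1\{i=j\}}{B_n(i)}.
\end{equation}
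Each family is a basis of the functions on its range of summation. If $J\sim\Hyp(\cdot\mid n,w,n')$, then $E\binom Jl/\binom{n'}l=\binom wl/\binom nl$ for $l\le n'$. Hence, by \eqref{eq:hahn},
\begin{equation}\label{eq:inter}
\sum_j\Hyp(j\mid n,w,n')\,Q_i(j;\alpha,n')=Q_i(w;\alpha,n),\qquad i\le n'\le n.
\end{equation}

\subsection{The upper bound}

\begin{proof}[Proof of Lemma~\ref{lem:delete}]
Give coordinate $a$ an exponential clock of rate $x_a^2$, independently of the other clocks and of $S$. A clock of rate zero never rings. Let $D_t$ be the set of clocks that have rung by time $t$.

For fixed $S$, the process $y(t)=x_{S\setminus D_t}$ is a Markov chain with total jump rate $\|y(t)\|^2$. Its jump chain is the deletion sequence started at $x_S$, and it has made $|D_t\cap S|$ jumps by time $t$. The mean holding time in a state $y\ne0$ is $\|y\|^{-2}$. Therefore
\begin{equation}\label{eq:clock}
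H_j(x_S)_{ab}=E\int_0^\infty x_ax_b\,1\{a,b\in S\setminus D_t,\ |D_t\cap S|=j\}\,dt ,
\end{equation}
where the expectation is over the clocks. The integrand has constant sign, so we may average over $S$ inside the integral.

Suppose that $|D_t|=w$ and $a,b\notin D_t$. The conditional probability that $a,b\in S$ and $|D_t\cap S|=j$ is $\pi_2\Hyp(j\mid d-2,w,m-2)$ if $a\ne b$, and $\pi_1\Hyp(j\mid d-1,w,m-1)$ if $a=b$. Sum over $w$, and identify $H_w(x)_{ab}$ from \eqref{eq:clock} with $S=\{1,\dots,d\}$.
\end{proof}

\begin{lemma}\label{lem:bv}
For every $P$ and $0\le k\le m-1$,
\[
\|E\wh K_k-K\|_F^2\le CL_k^2\,\rho(k),\qquad
E\|\wh K_k-E\wh K_k\|_F^2\le\frac{C\kappa}N\sum_{i=1}^k\frac{i^5}{d^3}\,\frac{\rho(i)}{\sigma(i)}.
\]
\end{lemma}

\begin{proof}
Let $q=\sum_{i=1}^kA_d(i)U_{d,i}$. By \eqref{eq:inter}, $q(w)=\sum_jg(j)\Hyp(j\mid d-2,w,m-2)$. Conditioning on the first draw being unmarked gives
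\[
\frac{m-1-j}{m-1}\Hyp(j\mid d-1,w,m-1)=\frac{d-1-w}{d-1}\Hyp(j\mid d-2,w,m-2)
\]
for $w\le d-2$, and the left side vanishes for $w=d-1$. Lemma~\ref{lem:delete} now yields
\[
E\,T(x_S)=\sum_{w=0}^{d-2}q(w)H_w^\circ(x),
\]
where $H_w^\circ$ is $H_w$ with its diagonal multiplied by $1-w/(d-1)$. We have $H_0^\circ=h$ and $\|H_w^\circ\|_F\le1$. So the bias has norm at most $\sum_w|q(w)-1\{w=0\}|$.

Since $U_{d,i}(0)=1$, \eqref{eq:orth} gives $1\{w=0\}=\sum_{i=1}^{d-1}A_d(i)U_{d,i}(w)$ on $\{0,\dots,d-2\}$. Also $\sum_{w\ge0}\binom{w+2}2^{-1}=2$. By the Cauchy--Schwarz inequality and \eqref{eq:orth},
\[
\|E\wh K_k-K\|_F^2\le2\sum_{i=k+1}^{d-1}A_d(i).
\]
Now $A_d(i)\le Ci^5d^{-3}\rho(i)$. Put $y_i=(i^2-k^2)/d$, so that $y_i-y_{i-1}\ge i/d$ and $\rho(i)\le\rho(k)e^{-y_i}$. Then
\[
\sum_{i>k}A_d(i)\le C\rho(k)\sum_{i>k}\frac id\Big(y_i+\frac{k^2}d\Big)^2e^{-y_i}
\le CL_k^2\rho(k)\sum_{i>k}(y_i-y_{i-1})e^{-y_i/2}\le CL_k^2\rho(k).
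\]

For the variance, $\|T(y)\|_F\le\pi_2^{-1}\sum_{j=0}^{m-2}|g(j)|$. The Cauchy--Schwarz inequality and \eqref{eq:orth} with $n=m$ give
\[
\|T(y)\|_F^2\le\frac2{\pi_2^2}\sum_{i=1}^k\frac{A_d(i)^2}{A_m(i)}=2\kappa\sum_{i=1}^k\frac{A_d(i)}{\sigma(i)}.
\]
The estimator \eqref{eq:est} averages at least $N/3$ independent copies of such a term.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $k=k_N$. By definition $k<k_*$ and $\rho(k)\ge1/N$, so $\rho(k)\ge r$. Lemma~\ref{lem:rho}(a) gives $L_k\le\ell$, and then $L_{k+1}\le3\ell$. We claim that
\begin{equation}\label{eq:claim}
\rho(k+1)\le\max\{1/N,\ e\rho(k_*-1)\}.
\end{equation}
This is clear if $N\rho(k+1)<1$ or $k+1\ge k_*-1$. Otherwise, maximality of $k$ gives $N\sigma(k+1)<\kappa$, while $N\sigma(k_*-1)>1$. By Lemma~\ref{lem:rho}(b),
\[
\frac1\kappa<\frac{\sigma(k_*-1)}{\sigma(k+1)}\le\Big\{\frac{\rho(k_*-1)}{\rho(k+1)}\Big\}^{\kappa-1}.
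\]
Since $\kappa^{1/(\kappa-1)}\le e$, this proves \eqref{eq:claim}. Parts (a) and (e) of Lemma~\ref{lem:rho} now give $\rho(k)\le C\ell^2r$.

By Lemma~\ref{lem:bv} the squared bias is at most $C\ell^4r$. The variance is zero if $k=0$. If $k\ge1$, then $\kappa\le N\sigma(k)$. Treating $\kappa<2$ and $\kappa\ge2$ separately in Lemma~\ref{lem:rho}(c), we get
\[
\frac\kappa N\,\frac{\rho(i)}{\sigma(i)}\le\max\{2/N,\rho(k)\}\le C\ell^2r,\qquad i\le k.
\]
As $\sum_{i\le k}i^5/d^3\le L_k^3$, the variance is at most $C\ell^5r$. The claim for eigenvectors follows from the inequality $\|\wh\phi_j-\phi_j\|_\pm\le2^{3/2}\gamma^{-1}\|\wh K_k-K\|_F$ \citep[Corollary 1]{yu}.
\end{proof}

\subsection{The lower bound}

For a function $\psi$ on $\{0,\dots,d\}$, write $\bar\psi(j)=\sum_w\psi(w)\Hyp(j\mid d,w,m)$. Say that $\psi$ has \emph{order $k$} if $\sum_w\psi(w)f(w)=0$ for every polynomial $f$ of degree at most $k$. The next lemma modifies the construction of \citet{bogdanov}, which is the case $\omega=1$ below, so that its first absolute moment is controlled.

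\begin{lemma}\label{lem:witness}
For $0\le k\le d-1$ there is a function $\psi$ of order $k$ with
\[
\sum_w(1+w)|\psi(w)|\le1,\qquad\psi(0)\ge cL_k^{-5/2}\rho(k)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_d$ be independent fair signs, $Z=\sum_a\xi_a$ and $p_k=\Pr(Z>k)>0$. For an integer $\omega\ge1$, put $F(\xi)=\min\{(Z-k)_+/\omega,1\}$. Let $\wh F(D)=E\{F(\xi)\prod_{a\in D}\xi_a\}$, and define
\begin{equation}\label{eq:psi0}
\psi_0(w)=(-1)^w\sum_{|D|=w}\wh F(D)^2.
\end{equation}
Let $S$ be a set with $|S|\le k$, and let $\xi'$ agree with $\xi$ on $S$ and with $-\xi$ elsewhere. The coordinate sums of $\xi$ and $\xi'$ add up to at most $2k$, so they cannot both exceed $k$. Thus
\[
\sum_D(-1)^{|D|}(-1)^{|D\cap S|}\wh F(D)^2=E\{F(\xi)F(\xi')\}=0.
\]
The functions $D\mapsto(-1)^{|D\cap S|}$ with $|S|\le k$ span all polynomials of degree at most $k$ in the indicator vector of $D$. Hence $\psi_0$ has order $k$.

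Parseval's identity gives $\sum_w|\psi_0(w)|=EF^2\le p_k$. Writing $\xi^a$ for $\xi$ with its $a$-th sign changed, it also gives
\[
\sum_ww|\psi_0(w)|=\frac14\sum_aE\{F(\xi)-F(\xi^a)\}^2\le\frac{2dp_k}{\omega^2},
\]
because each difference is at most $2/\omega$ in size and is nonzero with probability at most $2p_k$. So $\psi=\psi_0/\{p_k(1+2d/\omega^2)\}$ satisfies the moment bound. Since $\psi_0(0)=(EF)^2$,
\begin{equation}\label{eq:psizero}
\psi(0)\ge\frac{\Pr(Z\ge k+\omega)^2}{p_k(1+2d/\omega^2)}.
\end{equation}

We use the standard binomial bounds $\Pr(Z\ge t)\le e^{-d\Phi(t/d)}$ and $\Pr(Z=t)\ge(2d)^{-1/2}e^{-d\Phi(t/d)}$ for integers $0\le t\le d$, the latter when $t\equiv d\pmod2$. With Lemma~\ref{lem:rho}(d) they give $p_k\le\rho(k)^{1/2}$ and, for $k\le t\le d$ with $t\equiv d\pmod 2$,
\begin{equation}\label{eq:point}
\Pr(Z=t)\ge(2d)^{-1/2}\rho(k)^{1/2}\exp\Big\{-\int_k^t\artanh(y/d)\,dy\Big\}.
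\end{equation}

Suppose first that $d\ge576$ and $k\le d/4$. Take $\omega=\lceil(d/L_k)^{1/2}\rceil\le2(d/L_k)^{1/2}$. The interval $[k+\omega,k+3\omega]$ lies in $[0,d/2]$ and contains at least $\omega$ integers $t$ of the parity of $d$. For each of them, the integral in \eqref{eq:point} is at most $(t^2-k^2)/d\le48$. So $\Pr(Z\ge k+\omega)\ge cL_k^{-1/2}\rho(k)^{1/2}$, and \eqref{eq:psizero} gives $\psi(0)\ge cL_k^{-2}\rho(k)^{1/2}$.

In the remaining case $d\le576L_k$. Take $\omega=1$, and let $t\in\{k+1,k+2\}$ have the parity of $d$; then $t\le d$. The integral in \eqref{eq:point} is at most $\int_{d-2}^d\frac12\log\frac{2d}{d-y}\,dy=1+\log d$. Hence $\psi(0)\ge p_k/(1+2d)\ge cd^{-5/2}\rho(k)^{1/2}$, which suffices.
\end{proof}

\begin{lemma}\label{lem:contract}
Let $0\le k\le m$. If $\psi$ has order $k$ and $\sum_ww|\psi(w)|\le1$, then $\sum_{j=0}^m(j+2)^2\bar\psi(j)^2\le16\sigma(k)$.
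\end{lemma}

\begin{proof}
Let $\mu_i=\sum_{w\ge1}w\psi(w)V_{d,i}(w-1)$, which is zero for $i<k$. For $j,w\ge1$ we have $j\Hyp(j\mid d,w,m)=\kappa^{-1}w\Hyp(j-1\mid d-1,w-1,m-1)$. So \eqref{eq:inter} gives $\sum_{j\ge1}j\bar\psi(j)V_{m,i}(j-1)=\mu_i/\kappa$ for $i\le m-1$. Using $B_m(i)=\kappa\sigma(i)B_d(i)$, and Parseval's identity from \eqref{eq:orth} for both $n=m$ and $n=d$, we obtain
\[
\sum_{j\ge1}j^2\bar\psi(j)^2=\frac1\kappa\sum_{i=k}^{m-1}\sigma(i)B_d(i)\mu_i^2\le\sigma(k)\sum_ww^2\psi(w)^2\le\sigma(k).
\]
Since $\sum_j\bar\psi(j)=0$, the Cauchy--Schwarz inequality gives $\bar\psi(0)^2\le(\pi^2/6)\sigma(k)$. Finally, $(j+2)^2\le9j^2$ for $j\ge1$, and $9+4\pi^2/6<16$.
\end{proof}

\begin{lemma}\label{lem:model}
Consider the model \eqref{eq:burst}.
\begin{enumerate}
\item[(a)] Let $(Y_i,J_i)$, $i\le N$, be independent pairs, with $Y_i$ a fair sign and $J_i\sim\bar\nu_{Y_i}$. The record of any schedule can be generated from these pairs by a randomization that does not depend on $(\nu_+,\nu_-)$.
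\item[(b)] Let $z_\pm=\nu_\pm(0)$, $z=(z_++z_-)/2$ and $G=E\,h(\zeta_0u_+-\wt\zeta_0u_-)$. As $M\to\infty$,
\[
K\{P_M(\nu_+,\nu_-)\}\to\tfrac14\big(z_+^2u_+u_+^\top+z_-^2u_-u_-^\top+2z_+z_-G\big)+(1-z^2)I_d/d.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Reveal $Y$ and $\zeta_0,\dots,\zeta_d$ for every subject. A reading of coordinate $a$ is then determined by the answer to the question whether $a\in D$. Given $W$ and the past, the unread part of $D$ is a uniform subset of the unread coordinates, of known size. So, whichever coordinates are chosen, a subject's successive answers behave as draws without replacement from $d$ items of which $W$ are marked. We may therefore draw $m$ answers per subject in advance. Their number $J$ of positive answers has law $\bar\nu_Y$, and given $(Y,J)$ their order is uniform.

(b) Pairs in which neither subject has a burst contribute the first term. On the complementary event, which has probability $1-z^2$, the difference of the two burst vectors is almost surely nonzero, and $h(X-\wt X)$ converges to $h$ of this difference. Its conditional law is invariant under permutations and sign changes of the coordinates. Hence the conditional mean of the limit is $I_d/d$.
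\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
\emph{Step 1: two laws that are hard to distinguish.} Let $\nu_0$ be the mixture of the laws $\mathrm{Bin}(d,x)$ over the density $f(x)=(m+1)/(1+mx)^2$ on $[0,1]$. Then $\bar\nu_0$ is the same mixture of the laws $\mathrm{Bin}(m,x)$. So $(m+1)\bar\nu_0(j)$ is the mean of $f$ under $\mathrm{Beta}(j+1,m-j+1)$. As $f$ is convex,
\[
\bar\nu_0(j)\ge\Big\{1+\frac{m(j+1)}{m+2}\Big\}^{-2}\ge(j+2)^{-2}.
\]
Let $0\le k\le m$ and $0<\theta\le1$. Take $\psi$ from Lemma~\ref{lem:witness}, and define
\[
\nu_\pm(w)=\tfrac14\nu_0(w)+\tfrac14\{|\psi(w)|\pm\theta\psi(w)\}+\tfrac14(3-\|\psi\|_1)\,1\{w=0\}.
\]
These are probability laws. They satisfy $\nu_\pm(0)=z\pm\varepsilon$, with $z\ge1/2$ and $\varepsilon=\theta\psi(0)/4$.

We compare $P_+=P_M(\nu_+,\nu_-)$ with $P_-=P_M(\nu_-,\nu_+)$. By Lemma~\ref{lem:contract}, the $\chi^2$ divergence between the two laws of $(Y,J)$ is at most
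\[
\sum_j\frac{\{\theta\bar\psi(j)/2\}^2}{\bar\nu_0(j)/4}\le16\theta^2\sigma(k).
\]
By Lemma~\ref{lem:model}(a), the Kullback--Leibler divergence between the two records is thus at most $16N\theta^2\sigma(k)$, for every schedule and every $M$. We use
\begin{equation}\label{eq:choices}
(k,\theta)=(0,\ N^{-1/2}/8)\qquad\text{or}\qquad(k,\theta)=(k_*,\ 1/8).
\end{equation}
In both cases the divergence is at most $1/4$. By Pinsker's inequality, the total variation distance is at most $8^{-1/2}<1/2$.

\emph{Step 2: separation of the targets.} Let $v_1,v_2$ be orthonormal and take $u_\pm=\cos(\pi/8)v_1\pm\sin(\pi/8)v_2$. Then
\[
\zeta_0u_+-\wt\zeta_0u_-=(\zeta_0-\wt\zeta_0)\cos(\pi/8)\,v_1+(\zeta_0+\wt\zeta_0)\sin(\pi/8)\,v_2.
\]
The law of $(\zeta_0-\wt\zeta_0,\zeta_0+\wt\zeta_0)$ is invariant under sign changes and under exchange of its entries. Hence $G$ is diagonal in the basis $(v_1,v_2)$, with $G_{11}\ge1/2\ge G_{22}$.

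By Lemma~\ref{lem:model}(b), the limit of $K(P_\pm)$ is $(1-z^2)I_d/d$ plus a positive semidefinite matrix of trace at most one on the span of $v_1,v_2$. This matrix has the form
\[
\begin{pmatrix}x_1&\pm x_0\\ \pm x_0&x_2\end{pmatrix},\qquad
x_0=\frac{z\varepsilon}{2\sqrt2},\qquad x_1-x_2\ge\frac{z^2}{2\sqrt2}>\frac1{12}.
\]
The two limits are at Frobenius distance $z\varepsilon\ge\varepsilon/2$. They have a common leading eigengap $\gamma\in(1/12,1]$. Their leading eigenvectors are $v_1\cos\alpha\pm v_2\sin\alpha$, where $0<\alpha<\pi/4$ and $\sin2\alpha=2x_0/\gamma$. The distance between these, up to sign, is $2\sin\alpha\ge2x_0>\varepsilon/3$. Fix $M$ so large that both eigengaps exceed $1/12$ and both distances exceed $\varepsilon/3$ for $P_\pm$ themselves.

\emph{Step 3: moving the laws into $\mathcal P_0$.} Let $P$ be either law. It has mean zero and a finite covariance $\Gamma_0$. Also $K(P)$ is positive definite, since $\Pr(W=d)>0$. For $\eta\in(0,1)$, the set of symmetric matrices
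\[
\mathcal C=\{\Sigma:\ \Sigma\succeq(1-\eta)^2K(P),\ \tr\Sigma=1\}
\]
is compact and convex, and contains $K(P)$. Choose $t$ with $t(1-\eta)^2K(P)\succ\Gamma_0$. For $\Sigma\in\mathcal C$ put
\[
P_\Sigma=(1-\eta)P+\eta\,\mathcal N\big(0,\{t\Sigma-(1-\eta)\Gamma_0\}/\eta\big).
\]
This law is atomless, has covariance $t\Sigma$, and satisfies $K(P_\Sigma)\in\mathcal C$. The Gaussian component is nondegenerate, so $\Sigma\mapsto P_\Sigma$ is continuous in total variation. Since $h$ is bounded, $K$ is Lipschitz in total variation. By Brouwer's fixed point theorem, some $\Sigma\in\mathcal C$ has $K(P_\Sigma)=\Sigma$. The covariance of this law is $tK(P_\Sigma)$.

Replacing $P$ by this law changes $K$ by $O(\eta)$, and changes the law of the record by at most $N\eta$ in total variation. For small $\eta$ we obtain two laws in $\mathcal P_0$ whose targets are more than $\varepsilon/3$ apart, and whose records are within total variation distance $1/2$.

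\emph{Step 4: conclusion.} By Le Cam's two-point inequality, both suprema in the theorem are at least $(\varepsilon/3)^2/16$. The first choice in \eqref{eq:choices} gives $\varepsilon^2\ge c/N$, which completes the proof if $r=1/N$. If $r=\rho(k_*)$, then $L_{k_*}\le\ell$ by Lemma~\ref{lem:rho}(a), and the second choice gives $\varepsilon^2\ge c\ell^{-5}r$.
\end{proof}

\subsection{Remaining proofs}

\begin{proof}[Proof of Corollary~\ref{cor}]
Lemma~\ref{lem:rho}(b) gives $1/N<\sigma(k_*-1)\le\rho(k_*-1)^{\kappa-1}$. With parts (d) and (e) of that lemma, this yields
\begin{equation}\label{eq:rlow}
8\ell r\ge N^{-m/(d-m)},\qquad r\ge\rho(m)\ge e^{-2(m+1)^2/d}.
\end{equation}
For a bound in the other direction, let $\Lambda=-\log\rho(k_*)$ and $y=k_*^2/m^2$. Lemma~\ref{lem:rho}(a) gives $y\le\Lambda d/m^2$. If $y<1$, then for $l\le k_*$,
\[
\artanh\frac lm-\artanh\frac ld\le\frac{l/m-l/d}{1-y}\le\frac{\kappa-1}{1-y}\artanh\frac ld .
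\]
Summing gives $\log N\le-\log\sigma(k_*)\le(\kappa-1)\Lambda/(1-y)$. So $1-y\le(\kappa-1)\Lambda/\log N$, and this also holds if $y=1$. Adding the bounds on $y$ and $1-y$,
\begin{equation}\label{eq:rup}
\rho(k_*)\le\exp\Big\{-\Big(\frac d{m^2}+\frac{d-m}{m\log N}\Big)^{-1}\Big\}.
\end{equation}
By Theorems~\ref{thm:lower} and~\ref{thm:upper}, $R\to0$ if and only if $r\to0$. By \eqref{eq:rlow} and \eqref{eq:rup}, this happens exactly when $d/m^2\to0$ and $(d-m)/(m\log N)\to0$. As $N\to\infty$, this is (i). The same inequalities and $\ell\le1+\log N$ give (ii).

For (iii), the lower bound is in Theorem~\ref{thm:lower}. For the upper bound use $\wh K_k$ with $k=\lfloor\delta d/2\rfloor\le m-1$. If $l\le k$, then $l/m\le\delta$. Since $(1+2\delta)(1-\delta^2)\ge1+\delta$,
\[
2\artanh\frac lm-4\artanh\frac ld\le\frac{4l}d\Big\{\frac1{(1+2\delta)(1-\delta^2)}-1\Big\}\le-\frac{2\delta l}d.
\]
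Hence $\rho(i)/\sigma(i)\le e^{-\delta i^2/d}$ for $i\le k$. By Lemma~\ref{lem:bv} the variance is at most $C_\delta/N$, and the squared bias is at most $Ce^{-k^2/(2d)}$. The latter is at most $C/N$ when $d\ge C_\delta\log N$ with $C_\delta$ large enough. Eigenvectors are handled as in Theorem~\ref{thm:upper}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ident}]
The mean of $\wh K_{m-1}$ depends only on the $m$-point marginals of $P$. So $\Delta(m,d)$ is at most twice the largest bias of this estimator. Lemmas~\ref{lem:bv} and~\ref{lem:rho}(a) give $\Delta(m,d)^2\le CL^2\rho(m-1)\le CL^3\rho(m)$.

For the lower bound, use the laws $P_\pm$ of Steps 1 and 2 above with $k=m$ and $\theta=1$. Since $\sigma(m)=0$, Lemma~\ref{lem:contract} gives $\bar\nu_+=\bar\nu_-$. By Lemma~\ref{lem:model}(a) the $m$-point marginals agree. Hence $\Delta(m,d)\ge\psi(0)/12$, and Lemma~\ref{lem:witness} applies. The last claim follows from $e^{-2(m+1)^2/d}\le\rho(m)\le e^{-m^2/d}$.
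\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
Take $\psi_0$ from \eqref{eq:psi0} with $k=m$ and $\omega=1$, so that $F=1\{Z>m\}$. Then $\psi_0$ has order $m$, $\|\psi_0\|_1=\beta/2$ and $\psi_0(0)=\beta^2/4$. Its positive and negative parts each have mass $\beta/4$. Normalize them to probability laws $\nu$ and $\nu'$. Then $\nu(0)=\beta$ and $\nu'(0)=0$. Also $\bar\nu=\bar\nu'$, because $\Hyp(j\mid d,w,m)$ is a polynomial in $w$ of degree at most $m$. By Lemma~\ref{lem:model}, the laws $P_M(\nu,\nu')$ and $P_M(\nu',\nu)$ have the stated properties for large $M$.
\end{proof}

\end{document}
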